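\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\Pp}{\operatorname{P}}
\newcommand{\Ex}{\operatorname{E}}
\newcommand{\hP}{\widehat{\operatorname{P}}}
\newcommand{\hE}{\widehat{\operatorname{E}}}
\newcommand{\hY}{\widehat{Y}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cV}{\mathcal{V}}

\title{A Complete Back-Door Theorem\\ for Square-Free Chain Event Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chain event graphs (CEG's) express causal hypotheses about asymmetric discrete processes. The known back-door theorems for them give sufficient conditions for covariate adjustment. We give a necessary and sufficient condition on every CEG in which no path meets a stage twice. It allows any manipulation, including sequential and randomised ones, and adjustment for any function of the path. We show that, unlike in a Bayesian network, the biases of different strata can cancel identically. For the usual manipulations and covariates we prove that they cannot, and the condition then compares only pairs and triples of paths. When the stages occur in a common order, the general condition can be checked in deterministic time polynomial in the size of the graph.
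\end{abstract}

\section{Introduction}

For a causal Bayesian network (BN) it is known exactly when the effect of a manipulation can be computed by adjusting for covariates. Pearl's back-door criterion \cite{Pearl} is sufficient. The adjustment criterion of \cite{SVR}, extended in \cite{Perkovic}, is necessary and sufficient, and it can be checked efficiently \cite{Zander}.

Chain event graphs \cite{SmithAnderson} generalise discrete BN's. Riccomagno and Smith \cite[Theorem~5.1]{RS} proved a back-door theorem for a manipulation forced to a set of positions $W$. With the conditioning on $W$ made explicit, as it is in their examples, its conclusion is
\begin{equation}\label{eq:RS}
\hP(Y=y)=\sum_z \Pp(Y=y\mid W,Z=z)\Pp(Z=z).
\end{equation}
They assume that $Z$ is determined by positions upstream of $W$, and that the manipulation is \emph{amenable} within each stratum $\{Z=z\}$. The theory was developed in \cite{TSR}. Thwaites \cite{Thwaites} gave a more flexible back-door theorem, and Yu and Smith \cite{YuSmith} adapted it to stochastic manipulations. All of these results give sufficient conditions, so they say nothing when their hypotheses fail. This happens already in very small problems.

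\begin{example}\label{ex:clinic}
A patient may carry either of two independent markers, with indicators $V$ and $U$. The probability of being treated depends only on whether at least one marker is present. The probability that a treated patient recovers ($Y=1$) depends only on whether both are present. Untreated patients are not followed up. There are thus two treatment distributions and two outcome distributions:
\[
\begin{array}{l|cccc}
(V,U)&00&01&10&11\\ \hline
\text{treatment}&t_0&t_1&t_1&t_1\\
\text{outcome}&o_0&o_0&o_0&o_1
\end{array}
\]
We want the recovery rate if everybody were treated. In the BN both markers are confounders. For which functions $Z$ of the markers is adjustment correct? We shall see that exactly ten of the fifteen possible partitions work, among them $Z=V$.
\end{example}

We answer this question for every \emph{square-free} CEG, that is, one in which no path meets a stage twice. Theorem~\ref{thm:main} gives a necessary and sufficient condition for (\ref{eq:RS}), with no restriction on the manipulation, the conditioning event or the place of $Z$ in the process. The main difficulty is that (\ref{eq:RS}) is a single equation, summed over strata whose biases may cancel. Example~\ref{ex:cancel} shows that they can do so at every parameter value. In a BN, by contrast, validity of adjustment is equivalent to conditional ignorability \cite{SVR}. We describe all cancellations through a partial fraction expansion of the bias. We then show that none occur for the usual covariates, where the criterion takes a simple graphical form (Corollary~\ref{cor:graph}).

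Some related work lies outside the CEG literature. For BN's with context-specific independences, \cite{Tikka} gives a sound identification calculus, and \cite{Mokhtarian} gives a complete algorithm when the contexts are values of observed root variables. Neither characterises the functions for which one may adjust. In \cite{Freni} a proposed formula for a BN is verified by evaluating it at random parameter values; our criterion is combinatorial and our test is deterministic. The closest work in method is the theory of factored spaces \cite{Garrabrant,FSM}, which characterises the conditional independences that hold under all product distributions. We take from it the product representation and the factorisation of events in Section~\ref{sec:ceg}. Conditional independence, however, is a separate requirement on each stratum, so cancellation does not arise there.

Sections~\ref{sec:ceg} and~\ref{sec:manip} set up CEG's, manipulations and a matching of units. The bias is expanded in Section~\ref{sec:bias}. Section~\ref{sec:bd} contains the back-door theorem, its graphical form, the algorithm, and partial results for CEG's with repeated stages.

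\section{Chain event graphs}\label{sec:ceg}

\subsection{Stages and primitive probabilities}

\begin{definition}
A \emph{chain event graph} $\cC$ is a finite acyclic directed multigraph with a root and a sink, every vertex of which lies on a root-to-sink path. The vertices other than the sink are \emph{positions}. They are partitioned into \emph{stages}, numbered $1,\dots,n$. Stage $s$ has a set $L_s$ of \emph{labels}, and the edges leaving any position of that stage are labelled bijectively by $L_s$. The sets $L_s$ are disjoint.
\end{definition}

We do not insist that positions with identical futures be merged, so a staged tree with its leaves identified is a CEG. A \emph{path} always runs from root to sink. Events are sets of paths, and random variables are functions of the path. The parameter space $\Theta$ consists of all assignments $\pi$ of positive \emph{primitive probabilities} to the labels that sum to one on each $L_s$. The probability $\Pp(\lambda)$ of a path is the product of the probabilities of its labels.

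\begin{definition}
A CEG is \emph{square-free} \cite{Gorgen} if no path meets a stage twice. It is \emph{ordered} if the stage numbers strictly increase along every path.
\end{definition}

A stratified CEG, in which each stage lies at a fixed distance from the root, is ordered once its stages are numbered level by level. In particular this holds for the CEG of a discrete BN. \emph{Until Section~\ref{sec:repeat} every CEG is square-free.}

\subsection{Units}

For a set $J$ of stages let $\bar J$ be its complement and let $\Omega_J=\prod_{s\in J}L_s$. An element $\omega$ of $\Omega=\Omega_{\{1,\dots,n\}}$ is a \emph{unit}, and $\omega_J$ is its restriction to $J$. A unit prescribes one label at each stage, and following these labels from the root gives a path $\lambda(\omega)$. Thus $\lambda(\omega)=\lambda$ exactly when $\omega$ contains all the labels of $\lambda$.

Take an indeterminate $x_\ell$ for each label $\ell$. For $u\in\Omega_J$ and $E\subseteq\Omega_J$ put
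\[
x^u=\prod_{s\in J}x_{u_s},\qquad q_E=\sum_{u\in E}x^u .
\]
Give the unit $\omega$ probability $\pi^\omega$, so that its coordinates are independent. Since $\cC$ is square-free, $\lambda(\omega)$ then has law $\Pp$. We therefore regard events as subsets of $\Omega$ and write $Y(\omega)$ for $Y(\lambda(\omega))$. For BN's this is the construction of \cite[Section~5.2]{FSM}. It is only a device for calculation, and adds no counterfactual assumption to the model.

\subsection{Blocks}

Let $E\subseteq\Omega_I$ be non-empty. A set $J\subseteq I$ \emph{splits} $E$ if $E$ is the product of its projections on $J$ and on $I\setminus J$.

\begin{definition}
A \emph{block} is a non-empty set $B\subseteq\Omega_J$, with $J\neq\emptyset$, that is split by no non-empty proper subset of $J$. Its \emph{support} is $J(B)=J$. A \emph{family} is a set $S$ of blocks with disjoint supports. For a family we write
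\[
J(S)=\bigcup_{B\in S}J(B),\qquad B_S=\prod_{B\in S}B,\qquad q_S=\prod_{B\in S}q_B .
\]
\end{definition}

The next lemma is essentially in \cite{Garrabrant}. We include the short proof.

\begin{lemma}\label{lem:blocks}
\begin{enumerate}
\item The polynomial $q_B$ of a block is irreducible, and distinct blocks have coprime polynomials.
\item Every non-empty $E\subseteq\Omega$ equals $B_S$ for exactly one family $S$. We call this family $\cB(E)$, and its members the blocks of $E$.
\item For a block $B$ with support $J$, the polynomial $q_B$ divides $\sum_{\omega\in\Omega}g(\omega)x^\omega$ if and only if $g(\omega)=1_B(\omega_J)h(\omega_{\bar J})$ for some function $h$.
\end{enumerate}
\end{lemma}

\begin{proof}
The polynomial $q_B$ is homogeneous of degree one in the indeterminates of each stage of $J(B)$. Its factors are also homogeneous in each stage. A non-trivial factorisation therefore divides the stages between the two factors, and comparing monomials shows that this division splits $B$. So $q_B$ is irreducible. Distinct blocks have different sets of monomials, which gives Item~1. In Item~2, existence follows by repeated splitting and uniqueness by unique factorisation of $q_E$. In Item~3, a non-zero quotient has degree zero in the stages of $J$ and is homogeneous of degree one in each other stage. So it has the form $\sum_{v\in\Omega_{\bar J}}h(v)x^v$. The converse is clear.
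\end{proof}

\begin{definition}
A block $B$ of $E$ \emph{moves} a variable $Y$ if two units of $E$ that agree outside $J(B)$ have different values of $Y$.
\end{definition}

On $E$, the variable $Y$ is a function of the blocks that move it. The union of their supports is called the history of $Y$ given $E$ in \cite{FSM}. By Lemma~\ref{lem:blocks}, a block $B$ of $E$ moves a real variable $Y$ exactly when $q_B$ does not divide $\sum_{a\in E}Y(a)x^a$. Also, the supports of the blocks of $E$ are the minimal non-empty sets that split $E$.

These notions can be read from the coloured graph. Say that two paths \emph{clash} at a stage if both meet it and they leave it with different labels.

\begin{lemma}\label{lem:paths}
A set $J$ fails to split an event $E$ if and only if there are paths $\lambda_1,\lambda_2\in E$ and $\lambda_3\notin E$ such that $\lambda_3$ has no clash with $\lambda_1$ in $J$ and no clash with $\lambda_2$ in $\bar J$. A block $B$ of $E$ moves $Y$ if and only if two paths of $E$ with different values of $Y$ clash only in $J(B)$.
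\end{lemma}

\begin{proof}
Three paths have the stated pattern of clashes exactly when their labels extend to units of the form $a$, $a'$ and $(a_J,a'_{\bar J})$. Two paths clash only in $J(B)$ exactly when their labels extend to units that agree outside $J(B)$.
\end{proof}

\section{Manipulation and adjustment}\label{sec:manip}

\subsection{Manipulations}

Following \cite[Definition~3.1]{RS}, a \emph{manipulation} consists of a set $D$ of positions and, for each $w\in D$, a given probability distribution on the edges leaving $w$. All other edges keep their primitive probabilities. We write $\hP$ and $\hE$ for the resulting law and expectation. A path may meet $D$ any number of times.

A manipulation is \emph{forcing} if each new distribution is concentrated on one \emph{forced edge}. In that case we remove from $D$ any position with only one outgoing edge, which changes nothing. A path is \emph{compliant} if it takes the forced edge at every position of $D$ that it meets.

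Fix a manipulation, an event $A$, a real variable $Y$ and a variable $Z$. For each value $z$ of $Z$ put
\[
G_z=\{Z=z\},\qquad A_z=A\cap G_z .
\]
We assume throughout that every $A_z$ is non-empty, so that the following formula is defined.

\begin{definition}
The variable $Z$ is \emph{valid} if, for every $\pi\in\Theta$,
\begin{equation}\label{eq:adj}
\hE(Y)=\sum_z \Ex(Y\mid A,Z=z)\Pp(Z=z).
\end{equation}
\end{definition}

Equation (\ref{eq:RS}) is the case where $Y$ is an indicator and $A$ is the event of passing through $W$.

Given a unit $\omega$, form a random path by following $\omega$ outside $D$ and drawing from the new distributions in $D$. Let $\hY(\omega)$ be the mean of $Y$ on this path. It does not depend on $\pi$, and square-freeness gives $\hE(Y)=\sum_\omega\hY(\omega)\pi^\omega$. The \emph{bias of stratum $z$} is the rational function
\begin{equation}\label{eq:Rz}
R_z=\sum_{\omega\in G_z}x^\omega\Big(\sum_{a\in A_z}\frac{x^a}{q_{A_z}}\,Y(a)-\hY(\omega)\Big).
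\end{equation}
Its value at $\pi$ is $\Pp(G_z)\{\Ex(Y\mid A_z)-\Ex(\hY\mid G_z)\}$. It is homogeneous of degree one in each stage, and every positive vector $x$ can be rescaled stage by stage into $\Theta$. Hence
\begin{equation}\label{eq:zero}
Z\text{ is valid}\iff \sum_zR_z=0\ \text{ as a rational function.}
\end{equation}
In particular, if $Z$ is not valid then (\ref{eq:adj}) fails for almost every $\pi\in\Theta$.

\subsection{Matching units}

Fix an order on each $L_s$ and an integer $\beta>\max_s|L_s|$. Given $v\in\Omega_J$ and $s\in J$, give the label $v_s$ rank $0$ and the other labels of $L_s$ ranks $1,2,\dots$ in their order. Write $\operatorname{rk}_v$ for this rank, and for $u\in\Omega_J$ put
\[
\delta(v,u)=\sum_{s\in J}\operatorname{rk}_v(u_s)\,\beta^{\,n-s}.
\]
The map $u\mapsto\delta(v,u)$ is injective and vanishes at $v$.

\begin{definition}
For a non-empty $E\subseteq\Omega_J$, let $\mu_E(v)$ be the element of $E$ that minimises $\delta(v,\cdot)$. The \emph{match} of a unit $\omega\in G_z$ is $m(\omega)=\mu_{A_z}(\omega)$.
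\end{definition}

One finds $\mu_E(v)$ by going through the stages in order. At stage $s$ keep $v_s$ if the labels chosen can still be completed to an element of $E$, and otherwise take the first label for which they can. The following properties are immediate from the definition.
\begin{itemize}
\item[(N1)] If $v\in E$ then $\mu_E(v)=v$.
\item[(N2)] If $E$ and $E'$ use disjoint sets of stages then $\mu_{E\times E'}(v,v')=(\mu_E(v),\mu_{E'}(v'))$.
\item[(N3)] If $\mu_E(v)\in E'\subseteq E$ then $\mu_{E'}(v)=\mu_E(v)$.
\end{itemize}

\subsection{Stable variables}

\begin{definition}
The variable $Z$ is \emph{stable} if $Z(\mu_A(\omega))=Z(\omega)$ for every unit $\omega$. It is \emph{unaffected} if $\hP(Z=z)=\Pp(Z=z)$ for all $z$ and all $\pi\in\Theta$.
\end{definition}

The main theorem assumes neither property, but it simplifies for stable variables. The next two lemmas show that the usual covariates are stable. The first concerns the upstream covariates of \cite{RS}.

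\begin{lemma}\label{lem:cut}
Let $\cC$ be ordered and let $A$ be the event of passing through a set $W$ of positions. Suppose that every path meets a set $K$ of positions exactly once, that the position met determines $Z$, and that $W$ can be reached from every position of $K$. Then $Z$ is stable.
\end{lemma}

\begin{proof}
Let $\lambda(\omega)$ meet $K$ at a position $w$ of stage $s$. A route from $w$ to $W$ uses only stages numbered $s$ or more, so some unit of $A$ agrees with $\omega$ on all stages before $s$. Hence so does $\mu_A(\omega)$, and its path passes through $w$.
\end{proof}

For a forcing manipulation, let $\widehat\lambda(\omega)$ be the path that takes the forced edges in $D$ and follows $\omega$ elsewhere. Let $\rho(\omega)$ be the unit obtained by writing the forced labels of this path into $\omega$. Then $\lambda(\rho(\omega))=\widehat\lambda(\omega)$ and $\hY=Y\circ\rho$.

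\begin{lemma}\label{lem:force}
Let the manipulation be forcing and let $A$ be the set of compliant paths. Suppose that $\cC$ is ordered, or that $D$ is a union of stages and these are numbered last. Then $\rho=\mu_A$, and every unaffected variable is stable.
\end{lemma}

\begin{proof}
Put $a=\mu_A(\omega)$, and suppose that $s$ is the first stage with $a_s\neq\rho(\omega)_s$. If $\rho(\omega)_s=\omega_s$, then $\rho(\omega)\in A$ is nearer to $\omega$ than $a$ is, which is impossible. So $\widehat\lambda(\omega)$ meets a position $w\in D$ of stage $s$. Under either hypothesis, the unmanipulated positions before $w$ on this path have stages smaller than $s$, and at these stages $a$ agrees with $\rho(\omega)$. As $\lambda(a)$ is compliant, it follows $\widehat\lambda(\omega)$ as far as $w$ and then takes the forced edge. Thus $a_s=\rho(\omega)_s$, a contradiction.

If $Z$ is unaffected then $q_{\rho^{-1}(G_z)}$ and $q_{G_z}$ agree on $\Theta$. By homogeneity they are equal, so $Z\circ\rho=Z$.
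\end{proof}

\section{Expanding the bias of an adjustment}\label{sec:bias}

We shall write $R_z$ as a sum of fractions with denominators $q_S$. The numerators will lie in spaces for which such an expansion is unique. These spaces depend on the blocks alone, and not on the stratum in which the blocks occur, so the expansions of different strata can be compared term by term.

\subsection{Uniqueness of partial fractions}

For a block $B$ let
\[
\cV_B=\operatorname{span}_{\mathbb R}\big\{x^ux^b:\ u\in\Omega_{J(B)},\ b\in B,\ b\neq\mu_B(u)\big\}.
\]
For a family $S$ let $\cV_S$ be the span of the products $g\prod_{B\in S}h_B$, where $h_B\in\cV_B$ and $g$ is a polynomial in the indeterminates of the stages outside $J(S)$. Thus $\cV_\emptyset$ is the whole polynomial ring, and $q_\emptyset=1$.

\begin{lemma}\label{lem:nomultiple}
The space $\cV_B$ contains no non-zero multiple of $q_B$.
\end{lemma}

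\begin{proof}
Let $J=J(B)$ and suppose that $q_Bg\in\cV_B$. By homogeneity $g=\sum_{u\in\Omega_J}g_ux^u$ with real $g_u$. Fix $v\in\Omega_J$ and substitute $x_\ell=\varepsilon^{\operatorname{rk}_v(\ell)\beta^{n-s}}$ for $\ell\in L_s$, $s\in J$. Then $x^u=\varepsilon^{\delta(v,u)}$. As $\varepsilon\downarrow0$,
\[
x^u\to1\{u=v\},\qquad \frac{x^b}{q_B}\to1\{b=\mu_B(v)\}\quad(b\in B).
\]
So $x^ux^b/q_B\to0$ whenever $b\neq\mu_B(u)$. Since $g$ is a linear combination of such quotients, $g\to0$. But also $g\to g_v$. Hence $g_v=0$ for every $v$.
\end{proof}

\begin{lemma}\label{lem:unique}
Suppose that $\Phi_S\in\cV_S$ for each family $S$ and that $\sum_S\Phi_S/q_S=0$. Then every $\Phi_S$ is zero.
\end{lemma}

\begin{proof}
We prove this for sums over families of at most $k$ blocks, by induction on $k$. The case $k=0$ is trivial. Let $k\geq1$, and fix a block $B$ and a basis $h_1,\dots,h_p$ of $\cV_B$. Call an indeterminate \emph{outer} if its stage is not in $J(B)$. For $S\ni B$ write $\Phi_S=\sum_ih_i\Phi_{S,i}$, where $\Phi_{S,i}\in\cV_{S\setminus\{B\}}$ involves only outer indeterminates. Put
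\[
H_i=\sum_{S\ni B}\frac{\Phi_{S,i}}{q_{S\setminus\{B\}}},
\qquad\text{so that}\qquad
\sum_ih_iH_i=-q_B\sum_{S\not\ni B}\frac{\Phi_S}{q_S}.
\]
There are finitely many blocks. Let $Q$ be the product of $q_{B'}$ over the blocks $B'$ whose support is disjoint from $J(B)$, and let $Q'$ be the product over the remaining blocks $B'\neq B$. Each $QH_i$ is a polynomial in the outer indeterminates. Multiplying the last equation by $QQ'$ shows that $q_B$ divides $Q'\sum_ih_i\,QH_i$. By Lemma~\ref{lem:blocks} it divides $\sum_ih_i\,QH_i$.

Expand this polynomial in monomials of the outer indeterminates. Each coefficient lies in $\cV_B$ and is divisible by $q_B$, so it is zero by Lemma~\ref{lem:nomultiple}. As the $h_i$ are linearly independent, every $H_i$ is zero. The induction hypothesis gives $\Phi_{S,i}=0$, and so $\Phi_S=0$ for all $S\ni B$. Since $B$ was arbitrary, only $\Phi_\emptyset$ remains in the sum, and it too is zero.
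\end{proof}

\subsection{Contrasts}

Let $\omega\in G_z$, let $S\subseteq\cB(A_z)$ be non-empty and let $b\in B_S$. For $T\subseteq S$ let $m(\omega;b,T)$ be the unit that equals $b$ on $J(T)$ and $m(\omega)$ elsewhere. It belongs to $A_z$.

\begin{definition}
We call $(\omega,b)$ an \emph{$S$-pair}. Its \emph{contrast} is
\[
\Delta_S(\omega,b)=\sum_{T\subseteq S}(-1)^{|S\setminus T|}\,Y\big(m(\omega;b,T)\big).
\]
Two $S$-pairs, from the same stratum or from different strata, are \emph{equivalent} if one is obtained from the other by exchanging $\omega_s$ and $b_s$ at some stages $s\in J(S)$.
\end{definition}

For a single block, the contrast is the change in $Y$ when that block of the match is replaced by $b$. In general the contrasts are the terms of the anchored decomposition of $Y$ (see \cite{Kuo}), with the match as anchor. Two $S$-pairs are equivalent exactly when they have the same monomial $x^\omega x^b$. Define
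\[
\Phi_{z,\emptyset}=\sum_{\omega\in G_z}\big\{Y(m(\omega))-\hY(\omega)\big\}x^\omega,
\qquad
\Phi_{z,S}=\sum_{\omega\in G_z}\sum_{b\in B_S}\Delta_S(\omega,b)\,x^\omega x^b
\]
for $\emptyset\neq S\subseteq\cB(A_z)$, and put $\Phi_{z,S}=0$ for all other families.

\begin{lemma}\label{lem:expand}
We have $R_z=\sum_S\Phi_{z,S}/q_S$, and $\Phi_{z,S}\in\cV_S$ for every family $S$.
\end{lemma}

\begin{proof}
For $\omega\in G_z$ and $a\in A_z$, inclusion and exclusion gives
\[
Y(a)=Y(m(\omega))+\sum_{\emptyset\neq S\subseteq\cB(A_z)}\Delta_S(\omega,a_{J(S)}).
\]
Substitute this in (\ref{eq:Rz}). For $b\in B_S$, the sum of $x^a/q_{A_z}$ over the $a\in A_z$ with $a_{J(S)}=b$ is $x^b/q_S$. This proves the expansion.

By (N2), the restriction of $m(\omega)$ to $J(B)$ is $\mu_B(\omega_{J(B)})$ for each block $B$ of $A_z$. Suppose that $b_{J(B)}=\mu_B(\omega_{J(B)})$ for some $B\in S$. Then, for each $T\not\ni B$, the terms of the contrast indexed by $T$ and $T\cup\{B\}$ cancel, so $\Delta_S(\omega,b)=0$. Every remaining monomial $x^\omega x^b$ belongs to $\cV_S$.
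\end{proof}

\section{A complete back-door theorem for CEG's}\label{sec:bd}

\subsection{Adjustment for an arbitrary variable}

\begin{theorem}\label{thm:main}
Consider a square-free CEG, a manipulation, an event $A$, a real variable $Y$, and a variable $Z$ each of whose strata meets $A$. Then $Z$ is valid if and only if both of the following hold.
\begin{itemize}
\item[(M)] \emph{Matching.} $\hY(\omega)=Y(m(\omega))$ for every unit $\omega$.
\item[(B)] \emph{Balance.} For every non-empty family $S$, the contrasts $\Delta_S$ sum to zero over each equivalence class of $S$-pairs.
\end{itemize}
If either condition fails, then (\ref{eq:adj}) fails for almost every $\pi\in\Theta$.
\end{theorem}

\begin{proof}
Put $\Phi_S=\sum_z\Phi_{z,S}$. By Lemma~\ref{lem:expand}, $\Phi_S\in\cV_S$ and $\sum_zR_z=\sum_S\Phi_S/q_S$. By (\ref{eq:zero}) and Lemma~\ref{lem:unique}, $Z$ is valid if and only if every $\Phi_S$ is zero. The coefficients of $\Phi_\emptyset$ are the differences between the two sides of (M). For $S\neq\emptyset$ the coefficients of $\Phi_S$ are the sums in (B). The last assertion was noted after (\ref{eq:zero}).
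\end{proof}

Neither condition involves the primitive probabilities. Each refers to the orders chosen for the stages and labels, but by the theorem their conjunction does not depend on that choice.

\begin{example}\label{ex:cancel}
A variable $V\in\{0,1,2\}$ is followed by a binary treatment $X$, whose stage depends on $V$, and then by binary variables $U_1$ and $U_2$ with one stage each. This CEG is stratified. Force $X=1$ and let $A=\{X=1\}$. On treated paths let
\[
Y=U_1\ \text{ if }V=0,\qquad Y=\max(U_1,1-U_2)\ \text{ if }V=1,\qquad Y=U_1U_2\ \text{ if }V=2 .
\]
Let $Z=V$, except that untreated paths with $V=0$ are recorded as $Z=1$ if $U_1=1$ and as $Z=2$ if $U_1=0$. Write $p_i=\Pp(U_i=1)$ and $\kappa=\Pp(V=0,X=0)$. The three means $\Ex(Y\mid A_z)$ are $p_1$, $1-p_2(1-p_1)$ and $p_1p_2$. Only the misrecorded paths contribute to the biases, and
\[
R_0=0,\qquad R_1=-\kappa p_1(1-p_1)p_2,\qquad R_2=\kappa p_1(1-p_1)p_2 .
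\]
So $Z$ is valid, although two strata are biased at every $\pi\in\Theta$. No criterion that makes each stratum unbiased can therefore be complete.

To see the cancellation in (B), let $S$ consist of the block formed by the two labels of $U_1$. Take a misrecorded unit with $U_1=1$ and $U_2=1$, paired with $b=0$. This pair lies in stratum $1$ and has contrast $-1$. The other pair in its class lies in stratum $2$ and has contrast $+1$.
\end{example}

\subsection{Adjustment for a stable variable}

\begin{theorem}\label{thm:stable}
In the setting of Theorem~\ref{thm:main}, let $Z$ be stable. The following are equivalent.
\begin{itemize}
\item[(i)] $Z$ is valid.
\item[(ii)] $R_z=0$ for every $z$.
\item[(iii)] Condition (M) holds and, for every $z$, each block of $A_z$ that moves $Y$ is also a block of $G_z$.
\end{itemize}
\end{theorem}

\begin{proof}
Assume (i). Then $\sum_z\Phi_{z,S}=0$ for every family $S$. By Lemma~\ref{lem:expand}, (ii) will follow if for each $S$ the polynomials $\Phi_{z,S}$ of different strata have no monomial in common. This is clear for $S=\emptyset$. Otherwise let $J=J(S)$, and for the strata with $S\subseteq\cB(A_z)$ write $A_z=B_S\times C_z$. The sets $C_z$ are disjoint; let $C$ be their union. If $\omega$ lies in such a stratum $G_z$, stability gives
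\[
\mu_A(\omega)\in B_S\times C_z\subseteq B_S\times C\subseteq A .
\]
By (N3) and (N2), $\mu_A(\omega)=(\mu_{B_S}(\omega_J),\mu_C(\omega_{\bar J}))$. Hence $\mu_C(\omega_{\bar J})\in C_z$, and so $\omega_{\bar J}$ determines $z$. The monomial $x^\omega x^b$ determines $\omega_{\bar J}$. This proves (ii).

Assume (ii). Then (i) holds, and (M) follows from Theorem~\ref{thm:main}. Moreover
\[
q_{G_z}\sum_{a\in A_z}Y(a)x^a=q_{A_z}\sum_{\omega\in G_z}\hY(\omega)x^\omega .
\]
If a block $B$ of $A_z$ moves $Y$, then the irreducible polynomial $q_B$ divides the right-hand side but not the sum on the left. So it divides $q_{G_z}$, and $B$ is a block of $G_z$. This proves (iii).

Assume (iii). Fix $z$, let $S$ be the family of blocks of $A_z$ that move $Y$, and let $J=J(S)$. Both $A_z$ and $G_z$ have $B_S$ as a factor, and $Y(a)=f(a_J)$ on $A_z$ for some function $f$. For $\omega\in G_z$, (N1) and (N2) give $m(\omega)_J=\omega_J$, so $\hY(\omega)=f(\omega_J)$ by (M). Thus $\Ex(Y\mid A_z)$ and $\Ex(\hY\mid G_z)$ both equal $\sum_{b\in B_S}f(b)\pi^b/q_S(\pi)$. This gives (ii), and hence (i).
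\end{proof}

By Lemma~\ref{lem:cut}, on an ordered CEG condition (iii) is an exact replacement for the amenability hypothesis of \cite[Theorem~5.1]{RS}. For forcing manipulations it can be simplified further. For a compliant path $\lambda$ let $F(\lambda)$ be the set of labels on its forced edges.

\begin{definition}
A \emph{back-door block} is a block of some $A_z$ that moves both $Y$ and $F$.
\end{definition}

\begin{corollary}\label{cor:graph}
Consider a forcing manipulation of a square-free CEG, where either the CEG is ordered or $D$ is a union of stages. Let $A$ be the set of compliant paths and let $Z$ be unaffected. Then $Z$ is valid if and only if there is no back-door block.
\end{corollary}

\begin{proof}
Number the stages as in Lemma~\ref{lem:force}. Then $Z$ is stable, and $m=\mu_A=\rho$ by (N3). So (M) holds. For $a\in A$, the fibre $\rho^{-1}(a)$ consists of all units that agree with $a$ outside the stages of $F(a)$. The stratum $G_z$ is the union of the fibres over $A_z$. A block with one element moves nothing, so let $A_z=B\times C$, where $B$ is a block with at least two elements. By Theorem~\ref{thm:stable} it is enough to show that $B$ is a block of $G_z$ if and only if it does not move $F$.

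Suppose that $B$ does not move $F$. Then no label of $F(b,c)$ belongs to a stage of $J(B)$. Otherwise that coordinate would be constant on $B$, and a block with a constant coordinate has only one element. So the fibre of $(b,c)$ is the product of $\{b\}$ and a set that depends only on $c$. Taking the union shows that $B$ is a block of $G_z$.

Conversely, let $G_z=B\times C'$. On this set $\rho(b,v)=m(b,v)=(b,\mu_C(v))$. So the fibre of $(b,c)$ is $\{b\}\times\{v\in C':\mu_C(v)=c\}$. The stages of $F(b,c)$ are the coordinates that vary on this fibre. They therefore lie outside $J(B)$ and do not depend on $b$. Their labels are read from $c$, so $B$ does not move $F$.
\end{proof}

By Lemma~\ref{lem:paths}, this criterion refers only to pairs and triples of paths. A block that moves a function of $Y$ also moves $Y$. So in this setting an adjustment that is valid for the mean of $Y$ is valid for its whole distribution.

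\begin{example}[Continuation of Example~\ref{ex:clinic}]
The stages are $V,U,t_0,t_1,o_0,o_1$, in this order. Every function $Z$ of $(V,U)$ is unaffected, and each outcome stage supports a block of its own in every $A_z$. If a stratum omits $00$ then $F$ is constant on $A_z$. If it omits $11$ then only the block of $o_0$ moves $Y$, and this block does not move $F$.

Suppose that a stratum contains both $00$ and $11$. If $V$ and $U$ lie in one block, that block moves $Y$ and $F$. If they do not, the stratum contains all four cells. The block of $V$ then moves $F$, between $00$ and $10$, and moves $Y$, between $01$ and $11$. Hence $Z$ is valid exactly when it separates $00$ from $11$, as ten partitions do.

The argument of \cite{RS} rests on the active primitive probabilities having a common product within each stratum (their Lemma~4.2). Here the forced labels are the same throughout each stratum for the five partitions that isolate $00$. A condition of the kind used in \cite{Thwaites} is that within each stratum the outcome is independent of the position at which treatment is received. This holds for the five partitions that isolate $11$. Together they account for eight partitions. The valid choices $Z=V$ and $Z=U$ satisfy neither condition.
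\end{example}

\begin{example}
The hypothesis that the CEG is ordered or $D$ is a union of stages cannot be dropped from Corollary~\ref{cor:graph}. Take binary stages $Y,U_1,U_2$. After $Y=0$ let $U_1$ precede $U_2$, and after $Y=1$ let $U_2$ precede $U_1$. Let $Z$ be the value on the second edge of the path, and force the third edge to repeat it. Then $Z$ is unaffected and $A_z=\{U_1=U_2=z\}$. So $\Ex(Y\mid A_z)=\Ex(Y)=\hE(Y)$, and $Z$ is valid. Yet the block of the first stage moves both $Y$ and $F$.
\end{example}

\subsection{Checking the criterion}

Theorem~\ref{thm:main} may involve exponentially many units and families. On an ordered CEG all its conditions can nevertheless be checked at once. We assume that $1_A$, $Z$ and $Y$ are given as functions of the last edge of the path. If instead each is determined by a position or edge met earlier, copy the positions so that they remember the values seen so far. This multiplies the size of the graph by at most $2(|\operatorname{Image}(Z)|+1)(|\operatorname{Image}(Y)|+1)$. The values of $Y$ and the manipulated probabilities are taken to be rational.

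\begin{theorem}\label{thm:alg}
For an ordered CEG, validity of $Z$ can be decided in deterministic time polynomial in the size of the input. The variable $Z$ need not be stable or unaffected.
\end{theorem}

\begin{proof}
We use weighted automata with layers $0,\dots,n$ and one initial state. Each arc joins consecutive layers and carries a letter and a rational weight, and each state of layer $n$ has a final weight. The weight of a word is the sum, over the runs that spell it, of the product of the weights along the run. Whether all words have weight zero can be decided in polynomial time \cite{Tzeng}. Indeed, each prefix gives a vector of weights indexed by the states of its layer, and it suffices to carry from layer to layer a basis chosen among these vectors.

Let $N$ be the number of positions and edges. There is a deterministic automaton $\mathcal A$, with at most $N$ states in each layer, that reads $\omega_1,\dots,\omega_n$ and finds $1_A$, $Z$ and $Y$. Its state in layer $s$ is the first position of $\lambda(\omega)$ with stage greater than $s$, or the last edge if there is no such position. For fixed $z$, the coordinate $\mu_{A_z}(\omega)_s$ is determined by $\omega_s$ and by the state that $\mathcal A$ reaches on the earlier coordinates of $\mu_{A_z}(\omega)$. It is found by a reachability test.

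\emph{Step 1: the blocks.} We use a derivative test, as in \cite{SV}. Choose $a\in A_z$, put $q=q_{A_z}$ and let $\partial_s=\partial/\partial x_{a_s}$. Distinct stages $s$ and $t$ lie in different blocks of $A_z$ if and only if
\begin{equation}\label{eq:deriv}
q\,\partial_s\partial_tq=\partial_sq\,\partial_tq .
\end{equation}
This identity is clear for different blocks. If $s,t\in J(B)$, it would make the irreducible $q_B$ divide $\partial_sq_B\,\partial_tq_B$, which is impossible since both factors are non-zero and of lower degree.

After multiplication by $x_{a_s}x_{a_t}$, each side of (\ref{eq:deriv}) has the form $q_Eq_{E'}$, where $E$ and $E'$ are obtained from $A_z$ by fixing at most two coordinates. A monomial of this product is a word of unordered pairs of labels. Its coefficient is computed by two copies of $\mathcal A$ that share out each pair in all possible ways. So (\ref{eq:deriv}) is a zero test, and we obtain the supports of all blocks. The block with support $J$ is $\{b:(b,a_{\bar J})\in A_z\}$. Further zero tests therefore decide which blocks of different strata are equal. Give each distinct block a name.

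\emph{Step 2: few blocks are open at a time.} Call a block of $A_z$ \emph{open} at layer $s$ if its support meets both $\{1,\dots,s\}$ and $\{s+1,\dots,n\}$. An open block is not the product of its projections on these two sets. So it has two prefixes with different non-empty sets of completions. If $k$ blocks are open, combining such choices gives $2^k$ prefixes of length $s$ with pairwise different sets of completions in $A_z$. These prefixes lead to different states of $\mathcal A$. Hence $2^k\leq N$, and $3^k\leq N^2$.

\emph{Step 3: one automaton for all families.} Encode a family $S$ and a monomial $x^\omega x^b$ as a word. Its letter at a stage $s\notin J(S)$ is $\omega_s$. Its letter at $s\in J(B)$, $B\in S$, is the name of $B$ together with the unordered pair $\{\omega_s,b_s\}$. This encoding is injective.

For each $z$ build the following automaton. At the first stage of each block of $A_z$ it chooses one of three types: outside $S$, in $S\setminus T$, or in $T$. The second choice has weight $-1$, and all other arcs have weight $1$. It remembers the type while the block is open, and allows only letters consistent with the type and name of the block. On reading a pair it chooses which label is $\omega_s$ and which is $b_s$, with one choice if they coincide. It runs four copies of $\mathcal A$, on
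\[
\omega,\qquad m(\omega),\qquad m(\omega;b,S),\qquad m(\omega;b,T),
\]
computing $m$ as $\mu_{A_z}$. The final weight is $Y(m(\omega;b,T))$ if $\omega\in G_z$ and $m(\omega;b,S)\in A_z$, and is zero otherwise. The second requirement says that $b\in B_S$.

By Step~2 this automaton has at most $N^6$ states in each layer. Its runs that meet both requirements correspond bijectively to the choices of $S$, $\omega$, $b$ and $T$ in the definition of $\Phi_{z,S}$. So a word with $S\neq\emptyset$ receives the corresponding coefficient of $\Phi_{z,S}$. A word $\omega$ with $S=\emptyset$ receives $1_{G_z}(\omega)Y(m(\omega))$, and all other words receive zero.

Finally, $\hY$ is computed by a copy of $\mathcal A$ that, at positions of $D$, ignores the label read and branches with the manipulated probabilities as weights. Add the automata of all the strata and subtract this one. All words then have weight zero exactly when (M) and (B) hold.
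\end{proof}

The discussion in \cite{RS} asks for ways of searching over functions of the measurements for a cheapest adjustment. If cost is the number of strata, the necessity of our criterion shows that this search is hard.

\begin{corollary}
Given an ordered CEG, a manipulation, $A$, $Y$, an observed variable $O$ and an integer $k$, it is NP-complete to decide whether some function of $O$ with at most $k$ values is valid.
\end{corollary}

\begin{proof}
Membership in NP follows from Theorem~\ref{thm:alg}. It is NP-complete to decide whether the ones of a $0$--$1$ matrix can be partitioned into at most a given number of rectangles, a rectangle being the product of a set of rows and a set of columns. This is the normal set basis problem of \cite{JR}.

Given a matrix, let the first stage choose a row $i$ and the second a column $j$, and put $O=(i,j)$. A binary treatment follows. It is forced to $1$, and $A$ is the set of compliant paths. At an entry equal to one, the treatment stage is $t_i$ and $Y=j$. Each zero entry has a treatment stage and a value of $Y$ of its own. We apply Corollary~\ref{cor:graph} to a stratum, regarded as a set of entries.

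A single entry has no back-door block. If a stratum contains a zero and another entry, then changing one block can change that zero to a different entry, and this block moves $Y$ and $F$. If a stratum of ones is not a rectangle, then the first two stages lie in one block. Both $i$ and $j$ vary in it, so it moves $Y$ and $F$. In a rectangle of ones the second stage supports a block of its own. This block does not move $F$, and no other block moves $Y$. So the least number of strata is the number of zeros plus the least number of rectangles.
\end{proof}

\subsection{Repeated stages}\label{sec:repeat}

For CEG's that are not square-free our results are partial. The graphical condition remains sufficient. For one-step manipulations there is also an exact, algebraic condition: biases can cancel only among strata with the same propensity score, in the sense of \cite{RR}.

\begin{theorem}\label{thm:repeat}
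Consider a forcing manipulation of an arbitrary CEG. Let $A$ be the set of compliant paths and let $Z$ be unaffected.
\begin{enumerate}
\item Subdivide the stages in any way that makes the CEG square-free, and compute blocks there. Let $F(\lambda)$ be the multiset of original labels on the forced edges of $\lambda$. If no block of any $A_z$ moves both $Y$ and $F$, then $Z$ is valid.
\item Suppose that $D$ is a union of stages, that each of them has a single forced label, and that no path meets $D$ twice. Merge the strata for which $\Pp(A\mid Z=z)$ is the same function on $\Theta$. Then $Z$ is valid if and only if $\Ex(Y\mid A\cap G)=\hE(Y\mid G)$ on $\Theta$ for every merged stratum $G$.
\end{enumerate}
\end{theorem}

\begin{proof}
A compliant path satisfies $\hP(\lambda)=\Pp(\lambda)/\varphi(\lambda)$, where $\varphi(\lambda)$ is the product of the primitive probabilities of its forced edges.

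1. Every law of the original CEG is a law of the subdivided one. Given $A_z$ the blocks are independent, so $Y$ is independent of $F$ and hence of $\varphi$. Thus
\[
\hE(Y\mid Z=z)=\frac{\Ex(Y/\varphi\mid A_z)}{\Ex(1/\varphi\mid A_z)}=\Ex(Y\mid A_z).
\]
Multiply by $\hP(Z=z)=\Pp(Z=z)$ and sum over $z$.

2. Let $\alpha$ be the vector of primitive probabilities of the forced labels. Let $\mathbb K$ be the field of rational functions of the free parameters of the unmanipulated stages. For a merged stratum $G$ we have $\Pp(G)=\hP(G)\in\mathbb K$. Hence $e_G=\Pp(A\mid G)$ and $h_G=\Ex(Y1_{A\cap G})$ are affine functions of $\alpha$ over $\mathbb K$. At $\alpha=(1,\dots,1)$ they take the values $1$ and $\hE(Y1_G)$. The $e_G$ are distinct, so no two are proportional. The right-hand side of (\ref{eq:adj}) is $\sum_Gh_G/e_G$, and $h_G/e_G=\Pp(G)\Ex(Y\mid A\cap G)$.

If $Z$ is valid, this sum lies in $\mathbb K$. Clearing denominators shows that each non-constant $e_G$ divides $h_G$, so its term lies in $\mathbb K$. At most one $e_G$ is constant, and its term lies in $\mathbb K$ by subtraction. Evaluating at $\alpha=(1,\dots,1)$ gives $h_G/e_G=\hE(Y1_G)$, which is the stated condition. The converse follows by summing over $G$.
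\end{proof}

\section{Discussion}

On a square-free CEG, Theorem~\ref{thm:main} settles when the back-door formula holds. Any sound sufficient condition for (\ref{eq:adj}) on such a graph must therefore imply (M) and (B). For forcing manipulations and unaffected covariates, under the hypotheses of Corollary~\ref{cor:graph}, the only obstruction is a block that moves both the forced labels and the outcome. Such a block plays the part of an open back-door path in a BN. It may differ from one stratum to the next, and it need not correspond to a set of measured variables.

Completeness here refers to the adjustment formula, as it does in \cite{SVR}. When $Z$ is not valid the effect may still be identified by another formula, for example by using a stage shared between strata. Also, the running time in Theorem~\ref{thm:alg} is polynomial in the size of the CEG. This can be exponentially smaller than the event tree, but exponentially larger than a BN for the same problem.

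Two questions remain open. We have no combinatorial characterisation of validity when a path may meet a stage repeatedly, because the probabilities of events are then no longer multilinear and Lemma~\ref{lem:blocks} does not apply. We also do not know whether the polynomial-time test extends to square-free CEG's whose stages admit no common order.

\begin{thebibliography}{99}

\bibitem{Freni} F. Freni, L. Henckel and S. Weichwald (2026). Verifying formulas for interventional distributions. arXiv:2607.13883.

\bibitem{Garrabrant} S. Garrabrant (2021). Temporal inference with finite factored sets. arXiv:2109.11513.

\bibitem{FSM} S. Garrabrant, M. G. Mayer, M. Wache, L. Lang, S. Eisenstat and H. Dell (2024). Factored space models: towards causality between levels of abstraction. arXiv:2412.02579.

\bibitem{Gorgen} C. G\"orgen and J. Q. Smith (2018). Equivalence classes of staged trees. \emph{Bernoulli} 24, 2676--2692.

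\bibitem{JR} T. Jiang and B. Ravikumar (1993). Minimal NFA problems are hard. \emph{SIAM J. Comput.} 22, 1117--1141.

\bibitem{Kuo} F. Y. Kuo, I. H. Sloan, G. W. Wasilkowski and H. Wo\'zniakowski (2010). On decompositions of multivariate functions. \emph{Math. Comp.} 79, 953--966.

\bibitem{Mokhtarian} E. Mokhtarian, F. Jamshidi, J. Etesami and N. Kiyavash (2022). Causal effect identification with context-specific independence relations of control variables. \emph{Proceedings of AISTATS 2022}.

\bibitem{Pearl} J. Pearl (2000). \emph{Causality: Models, Reasoning, and Inference}. Cambridge University Press.

\bibitem{Perkovic} E. Perkovi\'c, J. Textor, M. Kalisch and M. H. Maathuis (2018). Complete graphical characterization and construction of adjustment sets in Markov equivalence classes of ancestral graphs. \emph{J. Mach. Learn. Res.} 18(220), 1--62.

\bibitem{RS} E. Riccomagno and J. Q. Smith (2007). The causal manipulation of chain event graphs. arXiv:0709.3380.

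\bibitem{RR} P. R. Rosenbaum and D. B. Rubin (1983). The central role of the propensity score in observational studies for causal effects. \emph{Biometrika} 70, 41--55.

\bibitem{SV} A. Shpilka and I. Volkovich (2010). On the relation between polynomial identity testing and finding variable disjoint factors. \emph{Proceedings of ICALP 2010}.

\bibitem{SVR} I. Shpitser, T. VanderWeele and J. M. Robins (2010). On the validity of covariate adjustment for estimating causal effects. \emph{Proceedings of UAI 2010}. arXiv:1203.3515.

\bibitem{SmithAnderson} J. Q. Smith and P. E. Anderson (2008). Conditional independence and chain event graphs. \emph{Artificial Intelligence} 172, 42--68.

\bibitem{Thwaites} P. Thwaites (2013). Causal identifiability via chain event graphs. \emph{Artificial Intelligence} 195, 291--315.

\bibitem{TSR} P. Thwaites, J. Q. Smith and E. Riccomagno (2010). Causal analysis with chain event graphs. \emph{Artificial Intelligence} 174, 889--909.

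\bibitem{Tikka} S. Tikka, A. Hyttinen and J. Karvanen (2019). Identifying causal effects via context-specific independence relations. \emph{Advances in Neural Information Processing Systems} 32. arXiv:2009.09768.

\bibitem{Tzeng} W.-G. Tzeng (1992). A polynomial-time algorithm for the equivalence of probabilistic automata. \emph{SIAM J. Comput.} 21, 216--227.

\bibitem{YuSmith} X. Yu and J. Q. Smith (2022). Causal chain event graphs for remedial maintenance. arXiv:2209.06704.

\bibitem{Zander} B. van der Zander, M. Li\'skiewicz and J. Textor (2019). Separators and adjustment sets in causal graphs: complete criteria and an algorithmic framework. \emph{Artificial Intelligence} 270, 1--40.

\end{thebibliography}

\end{document}
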